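# Instrument- and Proxy-based Identification of Causal Effects with a Misclassified Outcome: A Poncelet Porism

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami (2021) identified the joint probabilities of potential outcomes in trials with noncompliance from an instrument and a proxy of the potential outcome type. This paper asks what remains identifiable when the binary outcome is recorded with unknown error rates. We keep a binary treatment and a proxy with at least four values, and we let the error rates depend on the treatment received, the assignment, both or neither. The least number of instrument values that identifies almost every parameter is three, three, four and two, respectively. With a binary instrument, assignment-dependent errors leave at most four solutions for almost every parameter, and exactly four on an open set. Treatment-dependent errors have the same number of unknowns, yet they leave a curve of solutions, along which the average causal effect varies for almost every parameter. The reason is Poncelet's porism for two quadrics. Under explicit rank conditions we describe this identified set exactly and show that one known error rate restores identification. In an example, the error-free model fits perfectly and gives the average causal effect the wrong sign.

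## Introduction

### Practical Background

When subjects depart from their assigned treatment, randomization generally yields only bounds on causal effects (Balke and Pearl 1997). Kawakami (2021) showed that a suitable covariate turns these bounds into a point. It also identifies the probability that a subject benefits from treatment.

That result takes the recorded outcome at face value, and trials with noncompliance often give reasons not to. An unblinded assessor may judge the assigned groups differently. A drug may mask symptoms, or it may bring those who take it under closer observation. The error rates then depend on the assignment or on the treatment received, and they are rarely known.

### Problem Description

Let $Z\in\{0,\dots,L-1\}$ be the randomized assignment, $X\in\{0,1\}$ the treatment received and $Y=Y_X\in\{0,1\}$ the true outcome. The potential outcome type is $U=(Y_0,Y_1)$. A covariate $W$ with $d\ge4$ values is independent of $(X,Z)$ given $U$. For $L=2$, this is the setting of Kawakami (2021).

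We observe a binary record $Y^*$ in place of $Y$. Kawakami's proof uses the fact that each observed pair $(x,y)$ excludes two of the four types. This is encoded in a known matrix $\Delta=\mathrm{diag}(1,1,0,0)$. With $Y^*$, no type is excluded and $\Delta$ is unknown. Can the instrument and the proxy recover the error rates as well?

Table 1 gives the answer. Every entry holds for almost every parameter, and "curve" means that a curve of parameters reproduces the observed law.

| Error rates depend on | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| neither ($\mathcal M_0$) | identified | identified | identified |
| $Z$ ($\mathcal M_Z$) | at most four solutions | identified | identified |
| $X$ ($\mathcal M_X$) | curve | identified | identified |
| $X$ and $Z$ ($\mathcal M_{XZ}$) | curve | curve | identified |

*Table 1: Identification with a misclassified outcome. The bound of four is attained on an open set.*

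### Theoretical Background

Shingaki and Kuroki (2021, 2023) and Kawakami, Shingaki, and Kuroki (2023) gave further proxy conditions for the probabilities of potential outcome types. To our knowledge, this literature does not treat unknown outcome errors.

Jiang and Ding (2020) studied misclassification in the binary instrumental variable model without a proxy. For the complier effect, they obtained sharp bounds under non-differential errors and sensitivity formulas under differential errors. Guo et al. (2026) identify effects on a hidden outcome from several measurements of it, whereas we have one. Recovering unknown probabilities as eigenvalues is an established device (Hu 2008; Kuroki and Pearl 2014), and our positive results are related to it. Allman et al. (2015) found finite ambiguities beyond label switching in other latent variable models.

Our non-identification result rests on classical geometry. Weyr's form of Poncelet's porism concerns two suitably general quadrics in projective three-space, each with a chosen family of lines. If one polygon whose sides alternate between the families closes, then infinitely many do (Barth and Bauer 1996, Theorem 1.1). We show that the four potential outcome types are the vertices of such a quadrilateral, and we determine the causal consequences. The required case of the porism is proved directly.

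## Preliminaries

Write the types as $u=(u_0,u_1)\in\{00,01,10,11\}$, and put

$$\mu_u=(\mathrm{pr}(u,w))_w\in\mathbb R^d,\qquad \pi_{xz}(u)=\mathrm{pr}(x\mid z,u),\qquad e_{xz}(y)=\mathrm{pr}(Y^*=1\mid x,z,y).$$

The model is

$$\mathrm{pr}(u,w,x,y^*\mid z)=\mu_u(w)\,\pi_{xz}(u)\,e_{xz}(u_x)^{y^*}\{1-e_{xz}(u_x)\}^{1-y^*},$$

where $0\le e_{xz}(0)<e_{xz}(1)\le1$. Thus the false positive rate is below the sensitivity. The four models of Table 1 restrict how $e_{xz}$ depends on its subscripts, and we drop unneeded subscripts.

A parameter $\theta=(\mu,\pi,e)$ is *interior* if all its probabilities lie in $(0,1)$. Two parameters are *equivalent* if they give the same $\mathrm{pr}(x,y^*,w\mid z)$. A parameter is *identified* if no other parameter of its model, interior or not, is equivalent to it. "Almost every" refers to Lebesgue measure within the model.

Let $|v|$ denote the sum of the entries of a vector $v$, and let $p_u=|\mu_u|$. The average causal effect is $\tau=p_{01}-p_{10}$, and $p_{01}$ is the probability of necessity and sufficiency.

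The observed vectors are

$$n_{xz}=(\mathrm{pr}(x,w\mid z))_w,\qquad o_{xz}=(\mathrm{pr}(x,Y^*=1,w\mid z))_w,\qquad \nu=n_{0z}+n_{1z}.$$

The vector $\nu$ does not depend on $z$. Put $q_{xyz}=\sum_{u:u_x=y}\pi_{xz}(u)\mu_u$. Then

$$v_{xz}(s):=o_{xz}-s\,n_{xz}=\sum_y\{e_{xz}(y)-s\}\,q_{xyz}.\tag{1}$$

**Condition R.** For each $x$ and all $z\ne z'$, the vectors $n_{xz},o_{xz},n_{xz'},o_{xz'}$ are linearly independent.

This condition is observable. It says that the $\mu_u$ are independent and that $q_{xyz},q_{xyz'}$ span the plane $\mathrm{span}\{\mu_u:u_x=y\}$. In the error-free binary setting it follows from condition (i) of Kawakami (2021). Under it, the four-dimensional space $V=\mathrm{span}\{\mu_u\}$ is observed.

Now take any real array $e'$ with $e'_{xz}(0)\neq e'_{xz}(1)$, and set

$$q'_{xyz}=\frac{v_{xz}(e'_{xz}(1-y))}{e'_{xz}(y)-e'_{xz}(1-y)},\qquad \Lambda'_{xy}=\mathrm{span}\{q'_{xyz}:0\le z<L\}.$$

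Define linear maps $P'_{xy}$ on $V$ by

$$P'_{xy}n_{xz}=q'_{xyz},\qquad P'_{xy}o_{xz}=e'_{xz}(y)\,q'_{xyz}\qquad(z=0,1).\tag{2}$$

Call $e'$ *closed* if each $\Lambda'_{xy}$ has dimension two and $\Lambda'_{0i}\cap\Lambda'_{1j}\ne\{0\}$ for all $i,j$. Projectively, the four $\Lambda'_{xy}$ are then the sides of a quadrilateral.

**Lemma 1.** *Assume Condition R. An array with $0\le e'_{xz}(0)<e'_{xz}(1)\le1$ belongs to a parameter equivalent to $\theta$ if and only if it is closed and all vectors $P'_{0i}P'_{1j}n_{xz}$ have nonnegative entries. That parameter is unique, and it is given by*

$$\mu'_{ij}=P'_{0i}P'_{1j}\nu,\qquad \pi'_{xz}(ij)\,\mu'_{ij}=P'_{0i}P'_{1j}n_{xz}.\tag{3}$$

In particular, its causal effects are $\mathrm{pr}'(Y_x=y)=|P'_{xy}\nu|$. All proofs are in the Appendix.

## Main Result

### Identification

Using any basis of $V$, define the observed polynomials

$$\Phi(s_0,s_1;t_0,t_1)=\det[v_{00}(s_0),v_{01}(s_1),v_{10}(t_0),v_{11}(t_1)],\qquad F(s,t)=\Phi(s,s;t,t).$$

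Let $C$ be the $3\times3$ coefficient matrix of $F$. We regard its column and row spaces as spaces of polynomials of degree at most two.

For $z\ge2$, Condition R gives nonzero numbers, depending only on $\pi$, such that

$$q_{xyz}=r^z_{xy0}\,q_{xy0}+r^z_{xy1}\,q_{xy1}.$$

Put $\chi_{xz}=r^z_{x01}r^z_{x10}/(r^z_{x00}r^z_{x11})$.

**Theorem 1.** *Under Condition R, $\theta$ is identified in each of the following cases.*

*(i) The model is $\mathcal M_0$, $L=2$, and $C$ has rank two with different row and column spaces. Here $e(0)$ and $e(1)$ are the roots of a polynomial spanning the intersection of these spaces.*

*(ii) The model is $\mathcal M_0$ or $\mathcal M_X$, $L\ge3$, and $\chi_{x2}\ne1$ for both $x$.*

*(iii) The model is $\mathcal M_Z$, $L\ge3$, and $\chi_{02}\ne\chi_{12}$.*

*(iv) The model is $\mathcal M_{XZ}$, $L\ge4$, and $\chi_{x2}\ne\chi_{x3}$ for both $x$.*

*In each case the conditions hold for almost every parameter.*

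### Non-identification

Let $L\in\{2,3\}$. For $z=0,1$, set $r_{xyz}=1$ if $L=2$. If $L=3$, let $r_{xyz}$ be the coefficient of $q_{xyz}$ in the above expansion of $q_{xy2}$. Define

$$g^z_{ij}=r_{0iz}\pi_{0z}(ij),\qquad h^z_{ij}=r_{1jz}\pi_{1z}(ij),$$

$$G_{u,v}=g^0_ug^1_v-g^0_vg^1_u,\qquad H_{u,v}=h^0_uh^1_v-h^0_vh^1_u.$$

**Condition G.** $G_{u,v}\ne0$ and $H_{u,v}\ne0$ whenever $u$ and $v$ differ in exactly one coordinate.

For $L=2$, this says that the ratios $\pi_{x1}(u)/\pi_{x0}(u)$ differ between such types. Under Condition G, the following numbers are nonzero:

$$\kappa_0=G_{00,01}H_{10,11},\qquad \kappa_1=G_{10,11}H_{00,01},$$

$$\lambda_0=-G_{01,11}H_{00,10},\qquad \lambda_1=-G_{00,10}H_{01,11}.$$

**Theorem 2.** *Consider $\mathcal M_X$ with $L=2$, or $\mathcal M_{XZ}$ with $L\in\{2,3\}$. Let $\theta$ be interior and satisfy Conditions R and G. Then the model contains a nonconstant analytic curve of equivalent interior parameters through $\theta$. Along this curve:*

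*(i) neither $\tau$ nor $p_{01}$ is constant, provided that $\tau\ne0$ at $\theta$;*

*(ii) $\mathrm{pr}(Y_x=1)$ is not constant, provided that it differs from $1/2$ at $\theta$.*

*All these conditions hold for almost every parameter.*

For $\mathcal M_X$ we can describe all solutions.

**Theorem 3.** *Consider $\mathcal M_X$ with $L=2$, under Conditions R and G. Then $C$ has rank two. Choose any factorization $F(s,t)=\varphi_1(s)\psi_1(t)+\varphi_2(s)\psi_2(t)$.*

*(i) An array $(e'_x(y))$ is closed if and only if, for some $(a,b)\ne(0,0)$, the rates $e'_0(0),e'_0(1)$ are the roots of $a\varphi_1+b\varphi_2$ and the rates $e'_1(0),e'_1(1)$ are the roots of $b\psi_1-a\psi_2$.*

*(ii) If any one of the four rates is known, then $\theta$ is identified.*

*(iii) Suppose that $\theta$ is error-free, with $\mu>0$ and $0<\pi<1$. Arbitrarily small nonzero errors can reproduce its observed law if and only if $\kappa_0,\kappa_1,-\lambda_0,-\lambda_1$ have the same sign.*

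Part (i) and Lemma 1 give the exact identified set. Sharp bounds on any function of $\theta$ therefore require only a search over the ratio $a:b$.

Assignment-dependent errors behave differently. Let $N$ be the $4\times4$ coefficient matrix of $\Phi$ with respect to $(1,s_0,s_1,s_0s_1)$ and $(1,t_0,t_1,t_0t_1)$.

**Theorem 4.** *Consider $\mathcal M_Z$ with $L=2$. Suppose that Condition R holds, $N$ is invertible, and $N^{-1}N^T$ has four distinct complex eigenvalues. Then at most four parameters give the observed law. These conditions hold for almost every parameter.*

*On a nonempty open set of parameters there are exactly four solutions. At almost every point of this set, they give four different values of $\mathrm{pr}(Y_0=1)$.*

Theorems 1, 2 and 4 establish Table 1.

### Numerical Example

Take $L=2$ and the following two populations.

| $u$ | $p_u$ | $\pi_{10}(u),\ \pi_{11}(u)$ | $\tilde p_u$ | $\tilde\pi_{10}(u),\ \tilde\pi_{11}(u)$ |
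|---|---|---|---|---|
| 00 | 0.35 | 1/4, 4/7 | 0.125 | 1/5, 1/2 |
| 01 | 0.09 | 1/3, 2/3 | 0.45 | 1/3, 2/3 |
| 10 | 0.21 | 1/3, 2/3 | 0.30 | 1/3, 2/3 |
| 11 | 0.35 | 3/7, 3/4 | 0.125 | 1/2, 4/5 |

The first has $(e_0(0),e_0(1))=(1/9,2/3)$ and $(e_1(0),e_1(1))=(1/3,8/9)$. Its proxy equals $U$ with probability $1/2$ and takes each other value with probability $1/6$. The second population has no misclassification.

Let $T_u$ and $\tilde T_u$ be the arrays $\mathrm{pr}(x,y^*\mid z,u)$ of the two populations. Direct substitution gives

$$42T_{00}=20\tilde T_{00}+18\tilde T_{01}+9\tilde T_{10}-5\tilde T_{11},\qquad 9T_{01}=8\tilde T_{01}+\tilde T_{10},$$

$$42T_{11}=-5\tilde T_{00}+18\tilde T_{01}+9\tilde T_{10}+20\tilde T_{11},\qquad 3T_{10}=\tilde T_{01}+2\tilde T_{10}.$$

Collecting coefficients gives $\sum_uT_u\otimes\mu_u=\sum_u\tilde T_u\otimes\tilde\mu_u$, which defines the $\tilde\mu_u$. These vectors are positive, because each entry of $\mu_{00}$ is within a factor of three of the corresponding entry of $\mu_{11}$. Their sums are the listed $\tilde p_u$.

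The populations are thus equivalent, and Condition R holds. If the first is the truth, the error-free model fits exactly and has a unique solution. That solution has $\tau=0.15$, whereas the true value is $-0.12$.

### Some Remarks

First, counting dimensions does not predict Theorem 2. The observed arrays of rank four with $W$ independent of $Z$ form a set of dimension $4d-1+12(L-1)$. A model with $m$ error rates has $4d-1+4L+m$ parameters. The counts agree for $\mathcal M_Z$ and $\mathcal M_X$ at $L=2$, and for $\mathcal M_{XZ}$ at $L=3$. Only the first of these cases has finitely many solutions at almost every parameter. Additional proxy values do not change this.

Second, the sign condition of Theorem 3(iii) holds in a standard selection model. Let $\operatorname{logit}\pi_{1z}(ij)=\alpha+\alpha_0i+\alpha_1j+\beta z$ with $\alpha_0\alpha_1\beta\ne0$. Both $G_{u,v}$ and $H_{u,v}$ then have the sign of $-\beta\{\alpha_0(v_0-u_0)+\alpha_1(v_1-u_1)\}$. Hence $\kappa_0,\kappa_1>0>\lambda_0,\lambda_1$. In this case a perfect fit of the error-free model cannot exclude treatment-dependent errors.

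Third, Theorems 1 and 3 suggest two remedies for such errors. One is a third level of encouragement. The other is to validate a single rate, for example the specificity among untreated subjects.

## Discussion

An instrument and a proxy of the potential outcome type can determine unknown error rates together with causal effects. We found the number of instrument values needed, for almost every parameter, under each of four kinds of outcome error. Errors that depend on the treatment received require one more value than the dimension count suggests.

The results retain the assumption that $W$ is independent of $(X,Z)$ given $U$, which is strong. Condition R also excludes perfect compliance and one-sided noncompliance. We have not treated multivalued outcomes, misreported treatment or finite-sample inference.

## Appendix

### Proof of Lemma 1

Suppose that $\theta'$ is equivalent to $\theta$. Condition R holds for $\theta'$, so the $\mu'_u$ form a basis of $V$. By (1), $\Lambda'_{xy}=\mathrm{span}\{\mu'_u:u_x=y\}$. Thus $e'$ is closed, and $P'_{0i}P'_{1j}$ is the projection onto $\mathbb R\mu'_{ij}$ along the other basis vectors. This gives (3), nonnegativity and uniqueness.

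Conversely, let $e'$ be closed. By definition,

$$n_{xz}=q'_{x0z}+q'_{x1z},\qquad o_{xz}=\sum_ye'_{xz}(y)\,q'_{xyz}.\tag{4}$$

Condition R gives $V=\Lambda'_{x0}\oplus\Lambda'_{x1}$, and the $P'_{xy}$ are the associated projections. Put $\ell_{ij}=\Lambda'_{0i}\cap\Lambda'_{1j}$. The nonzero spaces $\ell_{i0},\ell_{i1}$ are independent and lie in the plane $\Lambda'_{0i}$, so they are lines spanning it. Likewise $\Lambda'_{1j}=\ell_{0j}\oplus\ell_{1j}$. Hence $V=\bigoplus_u\ell_u$, with projections $P'_{0i}P'_{1j}$.

Let $m_{uxz}$ and $\mu'_u$ be the $\ell_u$-components of $n_{xz}$ and $\nu$. Then

$$m_{u0z}+m_{u1z}=\mu'_u,\qquad q'_{xyz}=\sum_{u:u_x=y}m_{uxz}.$$

Assume that all $m_{uxz}$ are nonnegative. If $\mu'_u=0$, then all $m_{uxz}$ for this $u$ vanish, contradicting $\dim\Lambda'_{x,u_x}=2$. Therefore $m_{uxz}=\pi'_{xz}(u)\mu'_u$ defines probabilities with $\pi'_{0z}+\pi'_{1z}=1$. Also $\sum_u|\mu'_u|=|\nu|=1$. By (4), this parameter gives the observed law. ∎

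We will use two consequences.

**(A)** The right sides of (3) are jointly continuous in $(\theta,e')$ under Condition R. So if $\mu>0$ and $0<\pi<1$, every closed array in $[0,1]$ sufficiently near $e$ gives an equivalent parameter. The neighborhood can be chosen locally uniformly in $\theta$.

**(B)** For $L=2$, Condition R makes every $\Lambda'_{xy}$ a plane. Thus $e'$ is closed exactly when

$$\Phi(e'_{00}(i),e'_{01}(i);e'_{10}(j),e'_{11}(j))=0\quad\text{for all }i,j.$$

### A Determinant Identity

For $A=(A_0,A_1)$ and $B=(B_0,B_1)$, let $D(A,B)$ be the determinant whose row $ij$ is

$$(A_ig^0_{ij},\ A_ig^1_{ij},\ B_jh^0_{ij},\ B_jh^1_{ij}).$$

Order the rows as $00,01,10,11$. Laplace expansion along the first two columns gives

$$D(A,B)=k(A)\,B_0B_1+A_0A_1\,l(B),\tag{5}$$

where

$$k(A)=\kappa_0A_0^2+\kappa_1A_1^2,\qquad l(B)=\lambda_0B_0^2+\gamma B_0B_1+\lambda_1B_1^2,$$

and $\gamma=G_{00,11}H_{01,10}+G_{01,10}H_{00,11}$. Consequently, for every $\varepsilon$,

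$$D(A,B)=k(A)\{B_0B_1-\varepsilon l(B)\}+\{A_0A_1+\varepsilon k(A)\}\,l(B).\tag{6}$$

This identity is the porism: $D$ vanishes at all four pairs of roots of the two quadratics in braces.

In $\mathcal M_X$ with $L=2$, and in the basis $(\mu_u)$, equation (1) gives

$$F(s,t)=D(A,B),\qquad A_i=e_0(i)-s,\quad B_j=e_1(j)-t.\tag{7}$$

### Proof of Theorem 1

**(i)** Let $e'$ belong to an equivalent parameter, and put $f(s)=\{s-e'(0)\}\{s-e'(1)\}$. By (B), $F$ vanishes at every pair of roots of $f$. Division by $f(s)$, and then of the remainder by $f(t)$, gives

$$F(s,t)=f(s)\alpha(t)+\beta(s)f(t)$$

for polynomials $\alpha,\beta$ of degree at most two. Since $C$ has rank two, $f$ lies in both its column space and its row space. These distinct planes meet in a line, so the monic polynomial $f$ is determined. The order of its roots determines $e'$, and Lemma 1 applies.

**(ii)–(iv)** Let $e'$ belong to an equivalent parameter. Fix $x,y$, and put $A^z_i=e_{xz}(i)-e'_{xz}(y)$. Each vector $A^z$ is nonzero. For $z\ge2$, closedness gives numbers $a,b$ with

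$$\sum_iA^z_iq_{xiz}=a\sum_iA^0_iq_{xi0}+b\sum_iA^1_iq_{xi1}.$$

Comparing coefficients in the basis $q_{x00},q_{x10},q_{x01},q_{x11}$ gives

$$A^z_ir^z_{xi0}=aA^0_i,\qquad A^z_ir^z_{xi1}=bA^1_i\qquad(i=0,1).$$

In particular, $a,b\ne0$. There are two possibilities.

1. For some $i$, $A^z_i=0$ for every $z$. Then $e'_{xz}(y)=e_{xz}(i)$ for every $z$.
2. All ratios $\rho_z=A^z_0/A^z_1$ are finite and nonzero, and $\rho_1/\rho_0=\chi_{xz}$ for every $z\ge2$.

Each hypothesis excludes the second possibility. In (ii), $\rho_0=\rho_1$, which would force $\chi_{x2}=1$. In (iii), the $\rho_z$ do not depend on $x$, which would force $\chi_{02}=\chi_{12}$. In (iv), it would force $\chi_{x2}=\chi_{x3}$. The ordering of the rates now gives $e'=e$, and Lemma 1 applies.

**Almost every parameter.** The $\mu_u$ are independent almost everywhere. The other conditions require rational functions of $\pi$ to be nonzero, so it suffices to show that none vanishes identically.

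For $\tilde\pi$ in the numerical example, the ratios $\tilde\pi_{11}/\tilde\pi_{10}$ are $(5/2,2,2,8/5)$. The ratios $\tilde\pi_{01}/\tilde\pi_{00}$ are one quarter of these. Thus the minors in Conditions R and G are nonzero for $L=2$. Applying this to each pair of levels proves that Condition R holds almost everywhere for every $L$.

Under Condition G, (5) and (7) show that $C$ has rank two. In $\mathcal M_0$, its row and column spaces coincide exactly when $\kappa_0\lambda_1=\kappa_1\lambda_0$. For $\tilde\pi$, we have $\kappa_0/\kappa_1=4$ and $\lambda_0/\lambda_1=1/4$. This settles (i).

Next fix interior probabilities at levels $0,1$ satisfying Condition R. For each $x$ and $z\ge2$, the four numbers $r^z_{xy0},r^z_{xy1}$ are invertible linear coordinates for $(\pi_{xz}(u))_u$. Hence $\chi_{xz}$ is a nonconstant function of the level-$z$ probabilities alone. This settles (ii) and (iv).

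For (iii), view $\chi_{02}$ and $\chi_{12}$ as functions of $(\pi_{02}(u))_u$. The function $\chi_{02}$ has an uncancelled linear factor involving both types $00$ and $01$. Every affine factor of $\chi_{12}$ involves only $\{00,10\}$ or only $\{01,11\}$. The two rational functions are therefore different. ∎

### Proof of Theorem 2

When $L=3$, put $r_{xy2}=1$. For a projective point $A$, define

$$s_{xz}(A)=\frac{e_{xz}(0)A_1r_{x1z}-e_{xz}(1)A_0r_{x0z}}{A_1r_{x1z}-A_0r_{x0z}}.$$

This equals $e_{xz}(0)$ at $(0:1)$ and $e_{xz}(1)$ at $(1:0)$. Near these points, (1) shows that $v_{xz}(s_{xz}(A))$ is a nonzero multiple of

$$A_0r_{x0z}q_{x0z}+A_1r_{x1z}q_{x1z}.\tag{8}$$

The vectors (8) for $z=0,1$ are independent by Condition R. If $L=3$, the vector for $z=2$ is their sum. They therefore span a plane. The plane for $(x,A)=(0,A)$ meets the plane for $(1,B)$ nontrivially exactly when $D(A,B)=0$.

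For small $\varepsilon$, the quadratic $A_0A_1+\varepsilon k(A)$ has simple real roots $A^{(0)}$ near $(0:1)$ and $A^{(1)}$ near $(1:0)$. They are analytic in $\varepsilon$, and nonconstant because $\kappa_0\kappa_1\ne0$. Define $B^{(0)},B^{(1)}$ in the same way from $B_0B_1-\varepsilon l(B)$. Set

$$e'_{0z}(y)=s_{0z}(A^{(y)}),\qquad e'_{1z}(y)=s_{1z}(B^{(y)}).\tag{9}$$

By (6), this array is closed. In $\mathcal M_X$ with $L=2$, it does not depend on $z$. By (A), it gives the required curve.

It remains to show that the causal quantities vary. The discriminants of the two quadratics are

$$\delta_0=1-4\kappa_0\kappa_1\varepsilon^2,\qquad \delta_1=(1-\gamma\varepsilon)^2-4\lambda_0\lambda_1\varepsilon^2.$$

By Condition G, each has a simple complex zero. Hence neither is a square in $\mathbb R(\varepsilon)$.

The rates (9) belong to the field $\mathbb R(\varepsilon)(\sqrt{\delta_0},\sqrt{\delta_1})$, viewed as a field of meromorphic germs at zero. This field has an automorphism $\sigma$ that fixes $\mathbb R(\varepsilon)$ and negates both square roots. Indeed, if $\delta_0\delta_1$ is a square, the extension is quadratic and its conjugation does so. Otherwise it is biquadratic, and the two signs can be changed independently.

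The automorphism $\sigma$ exchanges $e'_{xz}(0)$ with $e'_{xz}(1)$. By (2), it exchanges $P'_{x0}$ with $P'_{x1}$, and (3) gives

$$\sigma(p'_{ij})=p'_{1-i,1-j}.$$

Constants are fixed by $\sigma$. If $\tau'$ or $p'_{01}$ is constant, it follows that $p'_{01}=p'_{10}$, so $\tau=0$. If $\mathrm{pr}'(Y_x=1)$ is constant, it equals its complement and hence $1/2$.

Finally, Condition G holds almost everywhere for $L=2$, as shown above. For $L=3$, take $\tilde\pi$ at levels $0,1$ and their average at level $2$. Then $r_{xy0}=r_{xy1}=1/2$, so Condition G holds there and hence almost everywhere. The sets $\tau=0$ and $\mathrm{pr}(Y_x=1)=1/2$ are null. ∎

### Proof of Theorem 3

By (5), (7) and Condition G, $C$ has rank two. Its column space is spanned by $A_0A_1$ and $k(A)$, which have no common root. Its row space is spanned by $B_0B_1$ and $l(B)$, which also have none. Therefore the vectors $\varphi(s)=(\varphi_1(s),\varphi_2(s))$ and $\psi(t)=(\psi_1(t),\psi_2(t))$ never vanish.

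**(i)** By (B), closedness means that both vectors $\varphi(e'_0(i))$ are orthogonal to both vectors $\psi(e'_1(j))$. For nonzero vectors in the plane, this holds exactly when the former are multiples of some $(b,-a)$ and the latter are multiples of $(a,b)$. This is the assertion.

**(ii)** One rate determines $a:b$. The two polynomials in (i) are nonzero and have degree at most two. Their ordered roots determine all the rates, and Lemma 1 applies.

**(iii)** By (i), the closed arrays near $e$ are exactly those of (9) with $\varepsilon$ small. Here $A=(-s,1-s)$ and $B=(-t,1-t)$. Up to terms of order $\varepsilon^2$,

$$e'_0(0)=\varepsilon\kappa_1,\quad 1-e'_0(1)=\varepsilon\kappa_0,\quad e'_1(0)=-\varepsilon\lambda_1,\quad 1-e'_1(1)=-\varepsilon\lambda_0.$$

All four are nonnegative for arbitrarily small $\varepsilon\ne0$ exactly under the stated sign condition. Consequence (A) completes the proof. ∎

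### Proof of Theorem 4

**Step 1: reduction to isotropic planes.** Index a basis of $\mathbb R^2\otimes\mathbb R^2$ by $00,11,01,10$, in that order. Define the matrix

$$M_{ii',jj'}=\det[q_{0i0},q_{0i'1},q_{1j0},q_{1j'1}],$$

with the determinant taken in the basis $(\mu_u)$. For $s=(s_0,s_1)$, let $\xi(s)$ be the tensor product over $z=0,1$ of the vectors $(e_z(0)-s_z,\ e_z(1)-s_z)$. By (1), $\Phi(s;t)$ is a fixed nonzero multiple of $\xi(s)^TM\xi(t)$. Thus $N$ is congruent to a multiple of $M$, and $N^{-1}N^T$ is similar to $K=M^{-1}M^T$.

By (B), $e'$ is closed exactly when the form $M$ vanishes identically on the plane

$$S=\mathrm{span}\{\xi(e'_0(y),e'_1(y)):y=0,1\}.$$

Call such a plane *isotropic*. The two generators have nonproportional factors in both positions, so their multiples are the only rank-one tensors in $S$. Hence $S$ determines the ordered array $e'$. The true array gives the plane $S_0$ of the first two coordinates.

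**Step 2: the upper bound.** We use the standard relation between a bilinear form and its cosquare $K$ (see Horn and Sergeichuk 2006). Since $S_0$ is isotropic,

$$M=\begin{pmatrix}0&M_1\\M_2^T&M_3\end{pmatrix}.$$

The matrix $K$ is block triangular, with diagonal blocks $(M_2^T)^{-1}M_1^T$ and $M_1^{-1}M_2$. Its eigenvalues are therefore $\eta_1,\eta_2,\eta_1^{-1},\eta_2^{-1}$, where $\eta_1,\eta_2$ solve $\det(M_1-\eta M_2)=0$.

For an isotropic plane $S$, both $MS$ and $M^TS$ equal $S^\perp$, so $KS=S$. When the eigenvalues are distinct, the complexification of $S$ is spanned by two eigenvectors. Eigenvectors $\zeta,\zeta'$ with eigenvalues $\eta,\eta'$ satisfy

$$\zeta^TM\zeta'=\eta\,\zeta'^TM\zeta=\eta\eta'\,\zeta^TM\zeta'.$$

Since $M$ is invertible, $\zeta^TM\zeta'\ne0$ exactly when $\eta\eta'=1$. The complex isotropic planes are thus obtained by choosing one eigenvalue from each reciprocal pair. There are four of them, and Lemma 1 gives the bound.

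**Step 3: four solutions.** For the types $00,01,10,11$, take $(\pi_{00},\pi_{01},\pi_{10},\pi_{11})$ proportional to

$$(1,1,1,1),\quad(5,4,1,2),\quad(2,3,4,3),\quad(1,1,\omega,\omega),$$

with $\omega>0$. Condition R holds whenever the $\mu_u$ are independent. Up to a positive factor,

$$M=\begin{pmatrix}0&0&-4\omega&3\omega\\0&0&-2&1\\5&3\omega&15\omega-8&3-15\omega\\-4&-2\omega&8-8\omega&8\omega-3\end{pmatrix},$$

and

$$\det(M_1-\eta M_2)=2\omega+(\omega^2+3)\eta+2\omega\eta^2.$$

At $\omega=3$, all eigenvalues of $K$ equal $-1$. The principal minor of $M+M^T$ on coordinates $1,3,4$ is $152$, so $K+I$ has rank three. Thus $K$ is a single Jordan block, and $S_0$ is its only invariant plane. Let $\theta^*$ be an interior parameter with this $\pi$ and with independent $\mu_u$.

For $\omega>3$, the roots $\eta_1,\eta_2$ are real, distinct and different from $\pm1$. Their product is $\det M_1/\det M_2$, which equals one in this family. It is not identically one as a function of $\pi$: replacing $(5,4,1,2)$ by $(5,3,1,3)$ gives $\det M_1=10\omega$ and $\det M_2=-2\omega$.

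Small perturbations of the parameters with $\omega>3$ therefore have four distinct real eigenvalues. Such parameters form an open set $\mathcal O$ with $\theta^*$ in its closure. This also proves that the algebraic hypotheses of the theorem hold almost everywhere.

On $\mathcal O$, all four isotropic planes are real. As $\theta\to\theta^*$, any limit of these planes is invariant under the limiting $K$. By compactness of the Grassmannian, all four converge to $S_0$.

The determinant on $2\times2$ tensors has two simple real projective zeros on $S_0$. Every nearby plane therefore has two real rank-one directions close to them. These give closed arrays close to $e$. By (A), there are exactly four equivalent parameters, all interior, on the intersection of $\mathcal O$ with a neighborhood of $\theta^*$.

**Step 4: different causal effects.** Write $P'_{0y}\nu=c'_{y0}q'_{0y0}+c'_{y1}q'_{0y1}$. At $\theta^*$, all four coefficients are nonzero, because $\pi_{0z}(y0)\ne\pi_{0z}(y1)$ for every $y,z$. After shrinking the neighborhood, they are nonzero for all four solutions.

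Now

$$V=\mathrm{span}(n_{00},o_{00})\oplus\mathrm{span}(n_{01},o_{01}).$$

The components of $P'_{01}\nu$ and $\nu-P'_{01}\nu$ in this decomposition determine the lines $\mathbb Rq'_{0yz}$, and hence all rates $e'_z(y)$. So the four solutions give four different vectors $P'_{01}\nu$.

The coordinates of these vectors in the basis $(\mu_u)$ depend only on $(\pi,e)$. For fixed $(\pi,e)$, the values $\mathrm{pr}'(Y_0=1)=|P'_{01}\nu|$ are therefore four different linear forms in $(p_u)_u$. They are pairwise unequal outside a null set. ∎
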